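# On the Optimal Number of Gossip Steps in Flexible Gradient Tracking at High Accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** The FlexGT method of Huang and Xu alternates $d_2$ local updates with $d_1$ gossip steps. We determine its worst-case computation and communication costs, up to universal constants, for every $d_1$ and every nonnegative doubly stochastic matrix with a positive singular-value gap $\delta$. The setting is smooth, strongly convex stochastic optimization with constant parameters and a small target error. The lower bounds require a condition number of at least the number of nodes $n$, or at least 2 for circulant matrices.

We then optimize over $d_1$. The original analysis gives a network factor $1/\delta$ in the communication cost. We show that the true worst-case factor is $\min\{\sqrt{g(n)/\delta},1/\delta\}$, up to powers of $\ln(2/\delta)$, where $g(n)$ is the largest order of a permutation of $n$ points. On symmetric networks, two gossip steps are order-optimal. On the directed ring, one full lap of $2n$ steps is order-optimal, and missing it by $r\le n$ steps costs a factor of order $1+r$.

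## I. Introduction

A network that learns without a server must decide how much to compute between exchanges and how many exchanges to make. We study this decision for the problem

$$\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where node $i$ sees only noisy gradients of $f_i$. Stochastic gradient tracking [2] solves (1) without assuming that the $f_i$ are similar. It has been combined with local updates [3], [4] and with repeated gossip [5].

Huang and Xu [1] proposed FlexGT, which takes $d_2$ local steps and $d_1$ gossip steps per round. They bounded both costs in terms of $\rho_W=\|W-\mathbf J\|_2^2=1-\delta$ and suggested tuning $(d_1,d_2)$ by minimizing a weighted sum of the bounds. For large $d_2$ and small target error $\varepsilon$, their Theorem 1 gives the communication cost

$$\tilde O\left(\frac{d_1}{(1-\rho_W^{d_1})^{3/2}}\sqrt{\frac{L\sigma^2}{\mu^3\varepsilon}}\right).\tag{2}$$

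The network factor in (2) is smallest at $d_1\asymp1/\delta$, where it has order $1/\delta$. A later paper [6] obtains better guarantees by changing the algorithm, using snapshots and accelerated gossip. We ask what the original algorithm can achieve.

Sharper results are known for $d_1=d_2=1$. Koloskova *et al.* [7] improved the gap dependence for symmetric matrices, and Tian *et al.* [8] found exact noiseless rates over undirected graphs. The closest work is by Alghunaim *et al.* [9]. They write the disagreement as a convolution and bound it through the operator and Frobenius norms of its kernel. They also identify the role of complex eigenvalues, including on the directed ring, and prove that a cubic gap dependence is attained on symmetric families. Our upper bound adapts their convolution approach to local updates.

These examples do not settle the tuning problem, because squaring a symmetric matrix removes its negative eigenvalues. A lower bound for FlexGT must hold against every power of one matrix. Our contributions are as follows.

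**i)** Under the conditions in the abstract, we reduce the tuning problem to minimizing an explicit function $\Gamma_W(d_1)$. The lower bound covers every constant stepsize and every $d_2$.

**ii)** We find the worst value of $\min_d\Gamma_W(d)$ over $n$-node networks, up to logarithmic factors. For each fixed $n$, the factor $1/\delta$ improves to $1/\sqrt\delta$. However, $O(\ln^2(2/\delta))$ nodes suffice to make (2) tight for all $d_1$ at once.

**iii)** We solve the tuning problem, up to constants, for symmetric networks and for the directed ring. It follows that choosing $d_1$ from $\rho_W$, or even from all singular values of $W$, can lose a factor $\Omega(\sqrt n)$.

**Notations.** The norm $\|\cdot\|$ is Euclidean or Frobenius, and $\|\cdot\|_2$ is spectral. We set $\mathbf J=\mathbf 1\mathbf 1^T/n$ and $\Pi=\mathbf I-\mathbf J$. A bar or "avg" denotes the mean over nodes. The symbols $c,C,\lesssim,\gtrsim,\asymp$ involve only positive universal constants.

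## II. Problem Formulation and Algorithm

Let $n,p\ge2$, $\sigma,R>0$ and $\kappa=L/\mu$. Let $x^*$ solve (1).

**Assumption 1 (Objectives and initialization).** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. All nodes start at a point $x_0$ with
$$\|x_0-x^*\|^2+L^{-2}\operatorname{avg}\|\nabla f_i(x^*)\|^2\le R^2.$$

**Assumption 2 (Noise).** Given the past, the gradient errors at the nodes are independent and centered, with second moments at most $\sigma^2$.

**Assumption 3 (Network).** $W$ is nonnegative and doubly stochastic, and $\delta=1-\rho_W>0$.

The last assumption is used only for lower bounds.

**Assumption 4 (Conditioning).** Either $\kappa\ge n$, or $\kappa\ge2$ and $W$ is circulant.

Stack the local variables as rows, and let $G_t$ contain the stochastic gradients at $X_t$. FlexGT starts from $Y_0=G_0$ and iterates

$$X_{t+1}=V_t(X_t-\gamma Y_t),\qquad Y_{t+1}=V_t(Y_t+G_{t+1}-G_t),\tag{3}$$

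where $V_t=W^{d_1}$ if $d_2$ divides $t+1$, and $V_t=\mathbf I$ otherwise. This is the compact form analyzed in [1, Eq. (2)].

As in [1], $K$ rounds cost $d_1K$ communication steps and $T=d_2K$ computation steps. For fixed $W,d_1,d_2,\gamma,K$, let $\mathcal E$ be the supremum of $\mathbb E\|\bar x_T-x^*\|^2$ over the instances satisfying Assumptions 1 and 2.

## III. Main Results

For $V=W^d$, put $H_k=(k+1)V^k(\mathbf I-V)$ and define

$$\Psi(d)=\sum_{k\ge0}\|H_k\|_2,\qquad \Phi(d)=\frac1n\sum_{k\ge0}\|H_k\|^2,\qquad \Gamma_W(d)=d\sqrt{\Phi(d)}.$$

If $V$ is normal with eigenvalues $z_j$ on $\mathbf 1^\perp$, summing the series gives

$$\Phi(d)=\frac1n\sum_j\frac{|1-z_j|^2(1+|z_j|^2)}{(1-|z_j|^2)^3}.\tag{4}$$

The first two theorems show that $\Gamma_W$ measures the communication cost. All four theorems are proved in Section IV-B.

**Theorem 1.** There is a universal $c_0>0$ such that, under Assumptions 1–3 and $\gamma d_2L\Psi(d_1)\le c_0$,

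$$\mathcal E\lesssim e^{-\gamma\mu T}R^2+\frac{\gamma\sigma^2}{\mu n}+\kappa\gamma^2d_2^2\sigma^2\Phi(d_1).\tag{5}$$

If also Assumption 4 holds, $d_2\ge3$ and $\gamma\mu T\ge1$, then the reverse inequality holds with $e^{-4\gamma\mu T}$ in the first term.

**Theorem 2.** Suppose Assumptions 1–3 hold, and fix any $d_1$. Write
$$A_\varepsilon=\sqrt{\frac{L\sigma^2}{\mu^3\varepsilon}},\qquad T_\varepsilon=\frac{\sigma^2}{\mu^2n\varepsilon},\qquad \Lambda=\ln\frac{R^2}{\varepsilon}.$$

(a) For every $0<\varepsilon\le R^2/2$, some $(\gamma,d_2,K)$ achieves $\mathcal E\le\varepsilon$ with
$$d_1K\lesssim\big(\kappa d_1\Psi(d_1)+\Gamma_W(d_1)A_\varepsilon\big)\Lambda,\qquad d_2K\lesssim K+T_\varepsilon\Lambda.$$

(b) Suppose also that Assumption 4 holds and that, for a small universal $c_1>0$,
$$\varepsilon\le c_1\delta^{10}n^{-2}\min\{R^2,\sigma^2/L^2\}.\tag{6}$$
Then every choice of $\gamma>0$ and $d_2,K\ge1$ with $\mathcal E\le\varepsilon$ satisfies
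$$d_1K\gtrsim\Gamma_W(d_1)A_\varepsilon\Lambda,\qquad d_2K\gtrsim T_\varepsilon\Lambda.\tag{7}$$
The choice in (a) attains both bounds.

In the setting of (b), minimizing $\Gamma_W$ therefore minimizes every weighted sum of the two costs, up to a constant.

**Remark 1.** Corollary 1 of [1] states (2) with an extra factor $\rho_W^{d_1/2}$. This factor must be deleted. At $W=\mathbf J$ it would allow polylogarithmically many rounds in $1/\varepsilon$, while (7) requires $\Omega(\varepsilon^{-1/2})$. Theorem 1 of [1] is not contradicted, since its constant $M_\sigma$ stays positive at $\rho_W=0$.

We now optimize over $d_1$. Let $\Gamma^*(n,\delta)$ be the supremum of $\min_d\Gamma_W(d)$ over the $n\times n$ matrices satisfying Assumption 3 with gap $\delta$. Landau's function $g(n)$ is the largest order of a permutation of $n$ points. It satisfies $\ln g(n)\sim\sqrt{n\ln n}$ [13].

**Theorem 3.** Let $M=\min\{\sqrt{g(n)/\delta},\,1/\delta\}$.

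(a) For every $W$ satisfying Assumption 3, there is $d\le g(n)$ with
$$\Psi(d)\le\frac{8n^3}{1-\rho_W^d},\qquad \Phi(d)\le\frac{8n^6}{1-\rho_W^d}.$$

(b) We have $M/(2\sqrt n)\le\Gamma^*(n,\delta)\le4n^3M$.

(c) If $n\ge C\ln^2(2/\delta)$, then a single $W$ with gap $\delta$ has $\Phi(d)\asymp(1-\rho_W^d)^{-3}$ for all $d\ge1$. In this range, $\Gamma^*(n,\delta)\asymp M=1/\delta$.

Hence $\Gamma^*(n,\delta)$ equals $M$ up to a factor $O(\ln^6(2/\delta))$, uniformly in $n$.

**Remark 2.** In [1], the stepsize and noise bounds involve the second and third powers of $1-\rho_W^{d_1}$. Part (a) lowers both exponents to one, at a price polynomial in $n$. Part (b) locates the network size at which the gain disappears. If $\delta\to0$ and $n\sim a^2\ln^2(1/\delta)/(2\ln\ln(1/\delta))$ with $a>0$, then
$$\Gamma^*(n,\delta)=\delta^{-(1+\min\{a,1\})/2+o(1)}.$$

**Theorem 4.** (a) Let $W$ be symmetric and satisfy Assumption 3, with eigenvalues $\lambda_j$ on $\mathbf 1^\perp$. Put $S=\frac1n\sum_j(1-\lambda_j^2)^{-1}\le1/\delta$. Then
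$$\Gamma_W(2)\le2\sqrt S,\qquad \Gamma_W(d)\ge\sqrt{dS/2}\quad\text{for all }d.$$

(b) Let $W=(\mathbf I+P)/2$, where $P$ is the cyclic shift and $n\ge3$. Let $r$ be the distance from $d$ to $2n\mathbb Z$. Then, for all $d\ge1$,
$$\Gamma_W(d)\asymp d+r\sqrt{n^3/d}.$$

On this directed ring, a single gossip step gives $\Gamma_W\asymp n^{3/2}$. The choice $d\asymp1/\delta$ suggested by (2) gives $n^2$. The optimal order is $n$, attained at $d=2n$, when the gossiped mass has traveled one lap on average. The minimum is narrow: $\Gamma_W(2n\pm r)\asymp n(1+r)$ for $0\le r\le n$.

**Corollary 1.** For every $n\ge3$, there are two networks with the same singular values such that every $d$ has $\Gamma_W(d)\gtrsim\sqrt n\,\min_{d'}\Gamma_W(d')$ on at least one of them.

*Proof.* Take the directed ring $W$ and the matrix $WU$, where $U$ is the reflection $i\mapsto-i$ of $\mathbb Z_n$. They have the same singular values. The matrix $WU$ is symmetric because the permutations $U$ and $PU$ are involutions. Apply Theorem 4(b) to $W$ if $d\le n$, and Theorem 4(a) to $WU$ if $d>n$. ∎

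## IV. Convergence Analysis

Translate so that $x^*=0$. Write $d=d_1$, $m=d_2$, $\eta=\gamma m$ and $\varrho=\rho_W^d$, and drop the argument of $\Psi$ and $\Phi$. We often use
$$\tfrac12\min\{1,d\delta\}\le1-\varrho\le d\delta.$$

### A. Key Lemmas

The three lemmas below are proved in the Appendix. Put $h_k=\|H_k\|_2$, $b_k=\|V^k\Pi\|_2$ and $k_0=\lceil13\Psi\rceil$.

**Lemma 1 (Bounding the kernel).** Under Assumption 3:

(a) $1\le\Psi\le8(1-\varrho)^{-2}$, $\ \frac18\le\Phi\le8(1-\varrho)^{-3}$, and $\sum_k\|V^k\Pi\|^2\le4n\Phi$.

(b) $b_k\le2e^{-k/(3\Psi)}$, $\ \sum_ke^{k/(6\Psi)}(h_k+b_k)\le12\Psi$, and $\sum_{k<k_0}\|H_k\|^2\ge n\Phi/2$.

(c) If $h_k\le h$ for all $k$, then $\Psi\le8h/(1-\varrho)$ and $\Phi\le8h^2/(1-\varrho)$.

Let $\Xi_t$ be the noise in $G_t$. Round $k$ consists of the times $t=km+l$ with $0\le l<m$. For such $t$, the direct contribution of the noise to the disagreement is

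$$N_t=\gamma\sum_{j=1}^k(t-jm)V^{k-j}(\mathbf I-V)\Xi_{jm}-\gamma\sum_{t'<t}V^{k-\lfloor t'/m\rfloor}\Pi\,\Xi_{t'}.\tag{8}$$

Write $\|Z\|_E^2=\frac1n\mathbb E\|Z\|^2$, and let $\zeta_k$ be the maximum of $\|\Pi X_t-N_t\|_E$ over round $k$. With $\theta=(1-\gamma\mu)^m$, define a norm on sequences and three scales:

$$\|\zeta\|_\theta^2=\eta\mu\sum_{k<K}\theta^{K-1-k}\zeta_k^2,$$
$$s^2=\eta^2\sigma^2\Phi,\qquad\tau^2=\frac{\gamma\sigma^2}{nL},\qquad B^2=\frac{\theta^KR^2}{\kappa}+s^2+\tau^2.$$

**Lemma 2 (Bounding the error and the remainder).** Suppose Assumptions 1–3 hold, with $R=0$ allowed. If $\eta L\Psi\le c_0$ and $c_0$ is small enough, then
$$\mathbb E\|\bar x_T\|^2\le C\kappa B^2,\qquad\|\zeta\|_\theta\le Cc_0B,$$
where $C$ does not depend on $c_0$.

**Lemma 3 (Finding a good power).** Every nonnegative doubly stochastic $W$ has a power $V=W^d$, with $d\le g(n)$, such that $h_k\le n^3$ for all $k$.

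### B. Proofs of Main Results

#### 1) Proof of Theorem 1

The upper bound is Lemma 2. For the lower bound, first take $f_i=\frac\mu2\|x\|^2$, $\|x_0\|=R$, and independent $\mathcal N(0,\sigma^2)$ noise in one coordinate. Since $\bar y_t$ is the mean of the rows of $G_t$, every $\gamma>0$ satisfies

$$\mathcal E\ge(1-\gamma\mu)^{2T}R^2+\frac{\gamma^2\sigma^2}{n}\sum_{t<T}(1-\gamma\mu)^{2t}.\tag{9}$$

If $\gamma\mu\le\frac12$, the first term is at least $e^{-4\gamma\mu T}R^2$. If also $\gamma\mu T\ge1$, the second is at least $\kappa\tau^2/3$. It remains to prove $\mathcal E\gtrsim\kappa s^2$ when $\tau\le s$.

*The instance.* Let $\phi_i^2$ be the sum over $k<k_0$ of the squared norm of row $i$ of $H_k$. By Lemma 1(b), $\phi^2:=\operatorname{avg}\phi_i^2\ge\Phi/2$. Set
$$a_i=\frac{\phi_i+\phi}{2\phi\sqrt\kappa}.$$
Then $\operatorname{avg}a_i^2\le1/\kappa$ and $\bar a\le2a_i$. Assumption 4 gives $a_i\le1$, because $\phi_i\le\sqrt n\,\phi$ in general and $\phi_i=\phi$ for circulant $W$.

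Denote the first two coordinates of $x$ by $u,v$, and let

$$f_i(x)=\frac\mu2\|x\|^2+\frac L8\left[(a_iu+v)_+^2+(a_iu-v)_+^2\right].$$

Each $f_i$ is $\mu$-strongly convex, has smoothness constant at most $\mu+L/2\le L$, and is minimized at $0$. Start at $0$, and put independent $\mathcal N(0,\sigma^2)$ noise in coordinate $v$ only. Lemma 2 with $R=0$ gives $\|\zeta\|_\theta\le Cc_0s$.

*Disagreement in $v$ moves $\bar u$.* We have $\partial_uf_i\ge\mu u+\frac L4a_i(a_iu+|v|)$. Put $\mu'=\mu+\frac L4\operatorname{avg}a_i^2\in[\mu,2\mu]$. Using $a_i^2\le a_i$, we obtain

$$\mathbb E\bar u_{t+1}\le(1-\gamma\mu')\mathbb E\bar u_t-\frac{\gamma L}4w_t,\qquad w_t=\mathbb E\operatorname{avg}a_i\big(|v_{i,t}|-|u_{i,t}-\bar u_t|\big).\tag{10}$$

Since $\bar a\le2a_i$, we have $\operatorname{avg}a_i|v_i-\bar v|\le3\operatorname{avg}a_i|v_i|$. The $u$-column of $N_t$ is zero. Its $v$-column has centered Gaussian entries, which we call $N_{i,t}$. By Cauchy–Schwarz, for $t$ in round $k$,

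$$w_t\ge\tfrac13\operatorname{avg}a_i\mathbb E|N_{i,t}|-2\zeta_k/\sqrt\kappa.\tag{11}$$

*Size of the disagreement.* Call $t=km+l$ good if $k\ge k_0$ and $l\ge m/2$. Then $l\ge2$, since $m\ge3$. For $k-k_0<j\le k$, the coefficients of $\Xi_{jm}$ and $\Xi_{jm+1}$ in (8) differ by $\gamma(t-jm)V^{k-j}(\mathbf I-V)$. This is $H_{k-j}$ times a scalar of size at least $\eta/2$.

Apply $\|y\|^2+\|y'\|^2\ge\frac12\|y-y'\|^2$ to row $i$ of these two coefficients and sum over $j$. This gives $\operatorname{Var}N_{i,t}\ge\eta^2\sigma^2\phi_i^2/8$, so $\mathbb E|N_{i,t}|\ge\eta\sigma\phi_i/4$. Also $\operatorname{avg}a_i\phi_i\ge\phi/(2\sqrt\kappa)$. At good times, the first term of (11) is therefore at least $s/(34\sqrt\kappa)$.

*Summation.* We have $K\ge1/(\eta\mu)\ge\Psi/c_0$. For $c_0\le1/30$, the last $\lceil1/(2\eta\mu)\rceil$ rounds thus have $k\ge k_0$. At least a third of their times are good, and these times satisfy $(1-\gamma\mu')^{T-1-t}\ge c$. At any time in round $k$, this weight is at most $\theta^{K-1-k}$. Unrolling (10) and applying Cauchy–Schwarz to the $\zeta_k$ terms yields

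$$-\mathbb E\bar u_T\ge\sqrt\kappa\,(cs-C\|\zeta\|_\theta)\ge\sqrt\kappa\,(c-C'c_0)s.$$

The constants $c,C'$ do not depend on $c_0$. For small $c_0$, we conclude that $\mathcal E\ge(\mathbb E\bar u_T)^2\gtrsim\kappa s^2$. ∎

#### 2) Proof of Theorem 2

For (a), apply (5) with
$$\eta=\min\left\{\frac{c_0}{L\Psi},\,c\sqrt{\frac{\varepsilon}{\kappa\sigma^2\Phi}}\right\},\qquad m=\left\lceil\frac{C\eta\sigma^2}{\mu n\varepsilon}\right\rceil,\qquad K=\left\lceil\frac{C\Lambda}{\eta\mu}\right\rceil.$$
Under (6), Lemma 1(a) gives $\kappa\Psi\lesssim\sqrt\Phi A_\varepsilon\lesssim T_\varepsilon$. Hence this choice attains (7).

For the lower bounds, suppose $\mathcal E\le\varepsilon$. By (9), $\gamma^2\sigma^2/n\le\varepsilon$, so (6) forces $\gamma L\le\frac12$. The two terms of (9) then give, in turn,

$$\eta\mu K\ge\Lambda/4\ge1,\qquad\gamma\le3\mu n\varepsilon/\sigma^2\le3c_1\delta^{10}/(nL).\tag{12}$$

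This proves the computation bound.

Next we show that $\eta\le\eta_0:=c_0\delta^2/(8L)$. Suppose otherwise. In one coordinate take $f_i=\frac12\alpha_ix^2+\beta_ix$, with
$$\alpha=(\mu,L,\dots,L),\qquad\beta=(LR,-LR,0,\dots,0),$$
start at $x_0=x^*=0$, and use independent $\mathcal N(0,\sigma^2)$ noise.

Let $q_i=\gamma\sum_{l<m}(1-\gamma\alpha_i)^l$. The differences $(1-\gamma\mu)^l-(1-\gamma L)^l$ are nonnegative, and they are at least $l\gamma L/4$ when $l\gamma\le\eta_0$. Since (12) gives $\gamma\le\eta_0/2$,
$$q_1-q_2\ge q_0:=L\eta_0^2/16\asymp\delta^4/L.$$

If $K=1$, then $|\mathbb E\bar x_T|=LR(q_1-q_2)/n$. Thus $\mathcal E\gtrsim\delta^8R^2/n^2$, which contradicts (6) for small $c_1$.

If $K\ge2$, let $t_0=m(K-1)$. The correction $Y_t-G_t$ is constant during the last round, and it depends on $\Xi_{t_0}$ through the term $-(\mathbf I-V)\Xi_{t_0}$. Hence $\bar x_T$ is an affine function of the independent noises, in which $\Xi_{t_0}$ has coefficient vector
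$$\tfrac1n\left[(\mathbf I-V)^Tq-\gamma\omega\right],\qquad\omega_i=(1-\gamma\alpha_i)^{m-1}.$$
Now $\|(\mathbf I-V)^Tq\|\ge(1-\sqrt{\rho_W})\|\Pi q\|\ge\delta q_0/3$, while $\gamma\|\omega\|\le\delta q_0/6$ by (12). Thus $\mathcal E\gtrsim\delta^{10}\sigma^2/(nL)^2$, again contradicting (6).

So $\eta\le\eta_0$, and Lemma 1(a) gives $\eta L\Psi\le c_0$. If $m\ge3$, Theorem 1 gives $\kappa\eta^2\sigma^2\Phi\lesssim\varepsilon$, and (12) yields $K\gtrsim\sqrt\Phi A_\varepsilon\Lambda$. If $m\le2$, the computation bound gives $K\gtrsim T_\varepsilon\Lambda\gtrsim\sqrt\Phi A_\varepsilon\Lambda$. ∎

#### 3) Proof of Theorem 3

Part (a) follows from Lemmas 3 and 1(c). If $g(n)\le1/\delta$, it gives $\Gamma_W(d)^2\le16n^6g(n)/\delta$. In all cases, $d=\lceil1/\delta\rceil$ gives $\Gamma_W(d)\le16/\delta$ by Lemma 1(a). Together with Lemma 1(a), this proves the upper bounds in (b) and (c).

For the lower bounds, take a permutation matrix $P$ and set
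$$W=\lambda P+(1-\lambda)\mathbf J,\qquad\lambda=\sqrt{1-\delta}.$$
This matrix has gap $\delta$. Put $z=\lambda^d$, and let $\nu_d$ be the fraction of nodes moved by $P^d$. Then $H_k=(k+1)z^kP^{dk}(\mathbf I-zP^d)\Pi$, so

$$\Phi(d)=\frac{1+z^2}{(1-z^2)^3}\left[\frac{n-1}n(1-z)^2+2z\nu_d\right]\ge\max\left\{\frac1{4(1-\varrho)},\frac{\nu_d}{2(1-\varrho)^3}\right\}.\tag{13}$$

For (b), choose $P$ of order $g(n)$. If $P^d=\mathbf I$, then $d\ge g(n)$ and $\Gamma_W(d)^2\ge g(n)/(4\delta)$. Otherwise $\nu_d\ge2/n$, and
$$\Gamma_W(d)^2\ge\frac{d^2}{n(1-\varrho)^2}\ge\frac1{n\delta^2}.$$

For (c), we use Chebyshev's estimate that $(N,2N]$ contains at least $cN/\ln N$ primes for $N\ge2$. An integer $d\le1/\delta$ has at most $\ln(1/\delta)/\ln N$ prime factors in this interval. For $N=\lceil C\ln(2/\delta)\rceil$, at most half of these primes therefore divide $d$.

Form a block with one cycle of each of these prime lengths. It has at most $2N^2$ nodes. For each $d\le1/\delta$, its $d$-th power moves at least a third of them, because the cycle lengths differ by a factor of at most two.

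If $n\ge2N^2$, cover at least half of the nodes with disjoint copies of the block, and let $P$ fix the rest. Then $\nu_d\ge1/6$ for all $d\le1/\delta$. In particular $g(n)>1/\delta$, so $M=1/\delta$. Use (13) for $d\le1/\delta$ and $\Phi\ge1/8$ for larger $d$. In both cases $\Phi(d)\ge(1-\varrho)^{-3}/64$, and hence $\Gamma_W(d)\ge1/(8\delta)$. ∎

#### 4) Proof of Theorem 4

(a) For real $z=\lambda_j^d$, the summand of (4) is
$$\frac{1+z^2}{(1+z)^2(1-z^2)}\ge\frac1{2d(1-\lambda_j^2)}.$$
For $d=2$ we have $z\ge0$, and the summand is at most $1/(1-z)=1/(1-\lambda_j^2)$. Summing over $j$ gives both claims.

(b) We must show that $\Phi\asymp1+r^2n^3/d^3$. The eigenvalues are
$$z_j=e^{\mathrm i\pi jd/n}\cos^d(\pi j/n),\qquad -n/2<j\le n/2,\quad j\ne0.$$
The argument of $z_1$ is $\pm\pi r/n$, so $|1-z_1|\ge r/n$. Also $1-|z_1|^2\le\pi^2d/n^2$. The term $j=1$ of (4), together with $\Phi\ge1/8$, gives the lower bound.

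For the upper bound, we use
$$1-|z_j|\ge\tfrac12\min\{1,dj^2/n^2\},\qquad|1-z_j|\le\min\{2,\ 1-|z_j|+\pi|j|r/n\}.$$
The first inequality follows from $\cos x\le e^{-x^2/2}$ on $[0,\pi/2]$. The $j$-th summand of (4) is thus
$$O\left(1+\frac{n^2}{dj^2}+\frac{r^2n^4}{d^3j^4}\right),$$
and $\Phi\lesssim1+n/d+r^2n^3/d^3$. If $d\ge n$, the middle term is at most $1$. If $d<n$, then $r=d$ and the last term dominates it. ∎

**Remark 3.** Liu *et al.* [4] observed that local steps do not average out the noise in a single-sample tracking correction. Using a jump in curvature to turn noise into bias follows Glasgow *et al.* [10]. Here the second coordinate and the weights $a_i$ recover the sharp dependence on $\kappa$ and $W$. Lemma 3 adapts the idea that balanced averaging has bounded total movement [11], [12], with movement measured relative to a permutation.

## V. Numerical Example

We evaluate the closed form (13); no simulation is involved. Take $n=5$, $\delta=10^{-4}$, and a permutation with cycles of lengths 2 and 3.

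| $d_1$ | 1 | 2 | 5 | **6** | 7 | $10^4$ |
|---|---|---|---|---|---|---|
| $\Gamma_W(d_1)$ | $2.0\cdot10^6$ | $1.1\cdot10^6$ | $8.9\cdot10^5$ | **155** | $7.6\cdot10^5$ | $2.1\cdot10^4$ |

At $d_1=g(5)=6$, the factor is over a hundred times smaller than at $d_1=1/\delta$. It is thousands of times smaller than at either neighboring integer.

## VI. Conclusions

At high accuracy and under Assumption 4, the two costs of FlexGT can be minimized together, up to constants. The best number of gossip steps depends on information that singular values do not contain. Landau's function determines how far the worst-case network factor $1/\delta$ can be improved.

Our lower bounds concern recursion (3) with constant parameters and the final network average. They do not cover the snapshot method of [6] or time-varying schedules. We have not optimized the threshold (6) or the powers of $n$ in Theorem 3.

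## Appendix

### A. Proof of Lemma 1

(a) Telescoping gives $V^k\Pi=\sum_{j\ge k}H_j/(j+1)$. Hence $1=b_0\le\sum_kb_k\le\Psi$. The dual Hardy inequality [14] states that, for nonnegative $y_j$,
$$\sum_{k\ge0}\Big(\sum_{j\ge k}\frac{y_j}{j+1}\Big)^2\le4\sum_{j\ge0}y_j^2.$$
It gives $n-1\le\sum_k\|V^k\Pi\|^2\le4n\Phi$. The upper bounds follow from $h_k\le2(k+1)\varrho^{k/2}$ and $\Phi\le\sum_kh_k^2$.

(b) The sequence $b_k$ is nonincreasing, so $b_k\le\Psi/(k+1)$ and $b_{\lfloor2\Psi\rfloor}\le\frac12$. Submultiplicativity gives $b_k\le2e^{-k/(3\Psi)}$. Moreover,

$$b_k\le b_{\lceil k/2\rceil}b_{\lfloor k/2\rfloor},\qquad\|H_k\|\le2b_{\lceil k/2\rceil}\|H_{\lfloor k/2\rfloor}\|,\tag{14}$$

and the second inequality also holds in the spectral norm. Insert $b_{\lceil k/2\rceil}\le2e^{-k/(6\Psi)}$ and sum. This gives the bound $12\Psi$, and also
$$\sum_{k\ge k_0}\|H_k\|^2\le32e^{-13/3}n\Phi\le n\Phi/2.$$

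(c) By (14), $h_k\le2h\varrho^{\lceil k/2\rceil/2}$. Sum this bound and its square. ∎

### B. Proof of Lemma 2

Write $G_t=G^*+D_t+\Xi_t$, where $G^*$ has rows $\nabla f_i(0)$ and $D_t$ has rows $\nabla f_i(x_{i,t})-\nabla f_i(0)$. Note that $G^*=\Pi G^*$ and $\|G^*\|_E\le LR$. Let $D_k^+$ and $D_k^-$ be the maximum and minimum of $\|D_t\|_E$ over round $k$. These are finite because the gradients are Lipschitz.

Take $c_0\le1/6$. Then $\theta\ge\frac12$, $\theta^{-1}\le e^{1/(3\Psi)}$, and the constant sequence $1$ has $\|1\|_\theta^2\le2$.

*Disagreement.* The correction $Y_t-G_t$ is constant within each round and vanishes in round $0$. At time $jm$, it is multiplied by $V$ and $(\mathbf I-V)G_{jm}$ is subtracted. Thus, for $t$ in round $k$,

$$Y_t=G_t-\sum_{j=1}^kV^{k-j}(\mathbf I-V)G_{jm},\qquad\Pi X_t=-\gamma\sum_{t'<t}V^{k-\lfloor t'/m\rfloor}\Pi Y_{t'}.$$

So $\Pi X_t$ is the right side of (8) with $G$ in place of $\Xi$. The part $G^*$ contributes $-\gamma tV^kG^*$, and therefore

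$$\zeta_k\le\eta\sum_{j\le k}(h_{k-j}+b_{k-j})D_j^++\eta(k+1)b_kLR.$$

By Lemma 1(b), the last term has squared $\theta$-norm at most $C\eta^3\mu L^2\Psi^3\theta^KR^2\le Cc_0^3B^2$. Young's convolution inequality and Lemma 1(b) now give

$$\|\zeta\|_\theta\le12c_0\|D^+\|_\theta/L+Cc_0B.\tag{15}$$

The noises are orthogonal across nodes and times. By Lemma 1(a), the two sums in (8) have $E$-norms at most $s$ and $2s$. Hence $\|\Pi X_t\|_E\le3s+\zeta_k$.

*Descent.* Strong convexity and co-coercivity give $\langle x_i,D_i\rangle\ge\frac\mu2\|x_i\|^2+\frac1{2L}\|D_i\|^2$ for each row. Also,
$$\langle x_i-\bar x,D_i\rangle\le\tfrac1{4L}\|D_i\|^2+L\|x_i-\bar x\|^2.$$
Since $\gamma L\le\frac14$, expanding the update of $\bar x_t$ yields

$$\mathbb E\|\bar x_{t+1}\|^2\le(1-\gamma\mu)\mathbb E\|\bar x_t\|^2-\frac{\gamma}{4L}\|D_t\|_E^2+2\gamma L\|\Pi X_t\|_E^2+\gamma L\tau^2.$$

On unrolling, the weights in round $k$ lie between $\frac12\theta^{K-1-k}$ and $\theta^{K-1-k}$. Dividing by $\kappa$, we obtain

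$$\frac{\mathbb E\|\bar x_T\|^2}{\kappa}+\frac{\|D^-\|_\theta^2}{8L^2}\le C\big(B^2+\|\zeta\|_\theta^2\big).\tag{16}$$

*Combining the bounds.* Between two times of round $k$, the average moves by at most $\eta D_k^++\gamma\sigma\sqrt{m/n}\le\eta D_k^++\tau$ in root mean square. By smoothness,
$$D_k^+\le D_k^-+L(6s+2\zeta_k+\eta D_k^++\tau).$$
With $\eta L\le\frac12$ and (16), this gives $\|D^+\|_\theta/L\le C(B+\|\zeta\|_\theta)$. Substitute into (15). For small $c_0$, the term $Cc_0\|\zeta\|_\theta$ is absorbed on the left, so $\|\zeta\|_\theta\le Cc_0B$. The error bound then follows from (16). ∎

### C. Proof of Lemma 3

By the theorems of Birkhoff and Carathéodory, $W$ is a convex combination of at most $n^2$ permutation matrices. So $W\ge n^{-2}P$ entrywise for some permutation matrix $P$. Let $Q(x)=\sum_{i<j}|x_i-x_j|$. We claim that

$$n^{-2}\|(W-P)x\|_1+Q(Wx)\le Q(x)\qquad\text{for all }x\in\mathbb R^n.\tag{17}$$

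The left side is a seminorm that vanishes on constant vectors. Every $x$ is a constant vector plus a nonnegative combination of indicators of nested sets, and $Q$ is additive over this decomposition. It therefore suffices to treat $x\in\{0,1\}^n$.

Suppose $x$ has $k$ ones, and put $y=Wx\in[0,1]^n$. If $(Px)_i=1$, then $y_i\ge n^{-2}$. If $(Px)_i=0$, then $1-y_i\ge n^{-2}$. In both cases,
$$y_i(1-y_i)\ge n^{-2}|y_i-(Px)_i|.$$
Since $|y_i-y_j|\le y_i(1-y_j)+y_j(1-y_i)$ and $\sum_iy_i=k$,
$$Q(y)\le\sum_{i\ne j}y_i(1-y_j)=k(n-k)-\sum_iy_i(1-y_i).$$
As $Q(x)=k(n-k)$, this proves (17).

Let $d\le g(n)$ be the order of $P$, and let $V=W^d$. Then
$$V-\mathbf I=\sum_{j<d}P^{d-1-j}(W-P)W^j,$$
so (17) telescopes to $\|(\mathbf I-V)x\|_1\le n^2\big(Q(x)-Q(Vx)\big)$.

Apply this to $x=V^je_i$ for $j=0,\dots,k$, where $e_i$ is a coordinate vector, and sum. The norms $\|V^j(\mathbf I-V)e_i\|_1$ are nonincreasing in $j$, so
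$$\|H_ke_i\|_1\le n^2Q(e_i)\le n^3.$$
The same argument for $W^T$ and $P^T$ bounds the rows of $H_k$. All absolute row and column sums are thus at most $n^3$, which gives $\|H_k\|_2\le n^3$. ∎

## References

[1] Y. Huang and J. Xu, "On the computation-communication trade-off with a flexible gradient tracking approach," arXiv:2306.07159, 2023.

[2] S. Pu and A. Nedić, "Distributed stochastic gradient tracking methods," *Mathematical Programming*, 2021.

[3] E. D. H. Nguyen, S. A. Alghunaim, K. Yuan, and C. A. Uribe, "On the performance of gradient tracking with local updates," *IEEE CDC*, 2023.

[4] Y. Liu, T. Lin, A. Koloskova, and S. U. Stich, "Decentralized gradient tracking with local steps," arXiv:2301.01313, 2023.

[5] A. S. Berahas, R. Bollapragada, and S. Gupta, "Balancing communication and computation in gradient tracking algorithms for decentralized optimization," arXiv:2303.14289, 2023.

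[6] Y. Huang, J. Xu, L. Chai, J. Chen, and K. H. Johansson, "Pareto-optimal trade-offs between communication and computation with flexible gradient tracking," arXiv:2509.18129, 2025.

[7] A. Koloskova, T. Lin, and S. U. Stich, "An improved analysis of gradient tracking for decentralized machine learning," *NeurIPS*, 2021.

[8] Q. Tian, L. Chai, and J. Xu, "Exact worst-case convergence rates of distributed gradient tracking methods," arXiv:2607.23601, 2026.

[9] S. A. Alghunaim, H. Cai, and A. H. Sayed, "On the spectral dependence of decentralized stochastic gradient tracking," arXiv:2611.07958, 2026.

[10] M. R. Glasgow, H. Yuan, and T. Ma, "Sharp bounds for federated averaging (local SGD) and continuous perspective," *AISTATS*, 2022.

[11] B. Chazelle, "The total $s$-energy of a multiagent system," *SIAM Journal on Control and Optimization*, 2011.

[12] J. M. Hendrickx and J. N. Tsitsiklis, "Convergence of type-symmetric and cut-balanced consensus seeking systems," *IEEE Transactions on Automatic Control*, 2013.

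[13] E. Landau, "Über die Maximalordnung der Permutationen gegebenen Grades," *Archiv der Mathematik und Physik*, 1903.

[14] G. H. Hardy, J. E. Littlewood, and G. Pólya, *Inequalities*, 2nd ed., Cambridge University Press, 1952.
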